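# The Optimal Confident-Anchor Bound for Multi-Source-Free Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source-free domain adaptation classifies an unlabeled target domain using only predictors trained on several source domains. The learning bound of Dong et al. (NeurIPS 2021) for this task requires one source to be close to the target in total variation, and every confident pseudo label to be correct. We prove a bound that needs neither condition. Its bias is the value of a convex program in truncated density ratios, which we call the *anchor deficit*. On simple examples, the number of sources required drops from exponential in the number of free parameters of a domain to a constant. We also prove optimality for every meta distribution of source marginals and every non-atomic target marginal. When confident labels are correct, we determine the best possible expected bias and the minimax target error exactly, for every number of sources. When they may be wrong, we determine the limiting minimax error exactly, and the number of sources needed up to a logarithmic factor. The lower bounds hold even for learners that know the labeled source distributions.

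## 1 Introduction

In Multi-Source-Free Domain Adaptation (MSFDA) [1, 6], a learner receives $n$ source predictors and $m$ unlabeled target points. A common approach keeps the *anchor points*, at which some predictor has margin at least $\tau$, and trains on their pseudo labels.

Dong et al. [6] analyze this approach for $\epsilon$-accurate predictors whose domains are drawn from a meta distribution. Let $p$ be the probability that a source lies within total variation distance $\sigma$ of the target. Assuming that all anchors are correctly labeled, and under side conditions on $m$ and $\eta$, their main result (Theorem 3 in [6]) is that with probability at least $1-2\delta-2(1-p)^n$,

$$|\mathcal L_t(\boldsymbol h)-\widehat{\mathcal L}(\boldsymbol h)|\le MC(b,K)\sqrt{\frac{\log(2/\delta)}{(\eta m)^{1-b}}}+M\frac{2\sigma+\epsilon}{1-\tau-2\sigma-\epsilon}.\tag{1}$$

Here $\mathcal L_t$ is the target risk, $\widehat{\mathcal L}$ is the empirical risk on anchors, $M$ bounds the loss, and $b\in(0,1)$.

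In Eq. (1), additional sources only raise the chance that a single one resembles the target. The bound gives no credit to sources that cover different parts of the target. Moreover, the assumption on anchor labels becomes harder to believe as $n$ grows, since one overconfident predictor can violate it. Later bounds [15, 16] are stated through the divergence between the pseudo-labeled distribution and the target. They do not say how small this divergence is, or how many sources make it small.

Our contributions are as follows:

• We prove a learning bound that requires no source to be close to the target and allows wrong confident labels (Theorems 1 and 2). Under the assumptions of [6], it improves the sampling term, the bias and the failure probability of Eq. (1).

• For correct anchor labels, we give an exact formula for the optimal expected bias and the minimax target error, valid for every meta distribution and every $n$ (Theorem 3).

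• For confident errors at rate $\rho$, we give upper and lower bounds whose limits agree, including the constant (Theorem 4). A plurality vote with no extra parameters is asymptotically within a factor two of optimal.

• We deduce a necessary and sufficient condition for solvability, and an explicit rate when the target is itself random (Corollaries 1 and 2).

## 2 Related Work

**Multi-Source-Free Domain Adaptation** was studied by Ahmed et al. [1] for targets that are mixtures of the sources. Our setting and the notion of anchor come from [6]. The closest later bound is that of Shen et al. [16], adapted to model zoos in [15]. It already has a square-root sampling term. Its bias is $M\sqrt{\mathrm{KL}/2}$, where KL is the divergence of the pseudo-labeled distribution from the target. Voting among confident source models appears as an algorithm in [10].

**Multi-Source Theory** gives guarantees for distribution-weighted combinations when the target is a source mixture [13], or is near one in Rényi divergence [14]. Zemer et al. [17] recently gave a convex source-free construction for mixture targets. These methods use source densities or estimates of them, whereas our rules use only votes. Dwork et al. [8] characterize the number of random domains needed to learn from a hypothesis class with labeled data. Our characterization concerns given predictors and a given meta distribution.

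**Density Ratios and Abstention** supply several of our ideas. For a single source, our deficit is built from the divergence $\int(dQ-w\,dP)_+$, which Kalai and Kanade [11] use for abstention under covariate shift. Tails of a density ratio govern importance and rejection sampling [3, 4, 5]. Balsubramani and Freund [2] use duality and clipped votes to aggregate a fixed ensemble of abstaining classifiers with known bounds on their target errors. Our lower bounds use Fan's minimax theorem [9], the Neyman–Pearson argument, and elimination of randomization in the style of [7].

## 3 Problem Setting

Let $\mathcal X$ be a standard Borel space, let $\mathcal Y=[K]$ with $K\ge2$, and let $\Phi(y)$ be the one-hot vector of $y$. The target domain $P^t_{XY}$ is fixed and has marginal $Q$. Source $i\in[n]$ has distribution $P^i_{XY}$, marginal $P_i$, and a predictor $\boldsymbol h^i$ with values in the probability simplex. As in [6], each predictor is $\epsilon$-accurate: $\mathbb E_{P^i_{XY}}\|\boldsymbol h^i(x)-\Phi(y)\|_1<\epsilon$. Fix $\tau\in(0,1)$ and put

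$$\alpha=\frac{\epsilon}{1-\tau},\qquad \kappa=1-\frac1K .$$

A predictor *votes* for $k$ at $x$ if its score for $k$ exceeds each of its other scores by at least $\tau$. Let $V_i$ be the set where $\boldsymbol h^i$ does not vote. On $V_i$ every score is below $(1+\tau)/2$, so $\|\boldsymbol h^i(x)-\Phi(y)\|_1=2(1-h^i_y(x))>1-\tau$. Hence

$$P_i(V_i)<\alpha.\tag{2}$$

The anchor set is $A=\mathcal X\setminus\bigcap_iV_i$. We consider two pseudo labelers on $A$. The labeler $g_{\rm top}$ of [6] follows the voter with the highest score, and $g_{\rm vote}$ takes a plurality of the votes. Ties are broken in a fixed order, and both labelers equal $\bot\notin[K]$ outside $A$. Define

$$e(g)=P^t_{XY}(g(x)\ne y),\qquad \hat\rho=\frac1n\sum_{i=1}^nP^t_{XY}\big(\boldsymbol h^i\text{ votes at $x$ for a label other than }y\big).$$

The target sample $T\sim Q^m$ is independent of the sources and their predictors. For a loss $\ell$ with values in $[0,M]$, let $\mathcal L_t(\boldsymbol h)$ be the target risk. Let $\widehat{\mathcal L}_g(\boldsymbol h)$ be the average of $\ell(\boldsymbol h(x),\Phi(g(x)))$ over the anchors in $T$, or $0$ if there are none. For a hypothesis space $\mathcal H$, we study

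$$\Delta(g)=\sup_{\boldsymbol h\in\mathcal H}|\mathcal L_t(\boldsymbol h)-\widehat{\mathcal L}_g(\boldsymbol h)|.$$

Suprema over $\mathcal H$ are assumed measurable. With independent uniform signs $\xi_j$ and $(x^j,y^j)\sim P^t_{XY}$, set

$$\mathfrak R_m=\mathbb E\sup_{\boldsymbol h\in\mathcal H}\Big|\frac1m\sum_{j}\xi_j\ell(\boldsymbol h(x^j),\Phi(y^j))\Big|,\qquad \Gamma_m=2\mathfrak R_m+M\sqrt{\frac{2\log(1/\delta)}m}.$$

If $\ell$ depends on $\boldsymbol h$ only through its predicted label and $\mathcal H$ has Natarajan dimension $d\ge1$, standard chaining gives $\mathfrak R_m=O(M\sqrt{d\log K/m})$.

## 4 Theoretical Analysis

We keep the meta assumption of [6] for the sources only. We use their anchor assumption only where stated, and we never use their regularity assumption.

**Assumption 1 (Random Sources.)** *The marginals $P_1,\dots,P_n$ are i.i.d. from a meta distribution $\mu$.*

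**Assumption 2 (Correct Anchors.)** *For $P^t_{XY}$-almost every $(x,y)$ with $x\in A$, we have $g_{\rm top}(x)=y$.*

Assumption 1 is in force throughout. Let $r_P(x)$ be the density, with respect to $Q$, of the absolutely continuous part of $P$. It can be chosen finite and jointly measurable in $(P,x)$ [12]. Let $\mathcal W$ be the set of nonnegative $\mu$-integrable functions $w(P)$. For $N\ge0$, define the *anchor deficit* $\beta(N)$ by

$$c_{w,N}(x)=\mathbb E_{P\sim\mu}\min\{w(P)r_P(x),N\},\qquad \beta(N)=\inf_{w\in\mathcal W}\Big\{\alpha\,\mathbb Ew+\int(1-c_{w,N})_+\,dQ\Big\}.\tag{3}$$

This convex program covers the target by weighted sources. It pays $\alpha$ per unit of weight, and it pays in full for uncovered mass. The truncation at $N$ prevents sources of total probability below $1/N$ from covering a point by themselves. The function $\beta$ is nonincreasing and at most $1$.

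**Theorem 1** *Let $N>0$, $\theta\in(0,1/4]$, $\gamma,\delta\in(0,1)$ and $n\ge3N\theta^{-3}\log\frac2{\gamma\delta}$. With probability at least $1-\delta$ over $P_1,\dots,P_n$, simultaneously for all source and target label distributions and all $\epsilon$-accurate predictors,*

$$Q(A^c)\le(1+6\theta)\beta(N)+\gamma,\qquad e(g_{\rm vote})\le(1+6\theta)\big(\beta(N)+2N\hat\rho\big)+\gamma .$$

Since the conclusion is simultaneous, the predictors may have been trained jointly. Neither labeler needs to know $w$ or $N$. The next theorem is our replacement for Eq. (1).

**Theorem 2** *(a) Under the conditions of Theorem 1, with probability at least $1-3\delta$,*

$$\Delta(g_{\rm vote})\le\Gamma_m+M\big[(1+6\theta)(\beta(N)+2N\hat\rho)+\gamma\big].$$

*(b) If Assumption 2 also holds, then with probability at least $1-3\delta$,*

$$\Delta(g_{\rm top})\le\Gamma_m+M\big[(1+6\theta)\beta(N)+\gamma\big].$$

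*(c) Let $p_\sigma=\mu\{P:\sup_V|P(V)-Q(V)|<\sigma\}$. Under Assumption 2, for all $n$ and $m$, we have $\Delta(g_{\rm top})\le\Gamma_m+M(\alpha+\sigma)$ with probability at least $1-2\delta-(1-p_\sigma)^n$.*

Part (c) is elementary and is included for direct comparison with Eq. (1). It removes $b$, $\eta$ and the side conditions, and it no longer divides $\sigma$ by $1-\tau$. It corresponds to one feasible point of Eq. (3): taking $w=1/p_\sigma$ on the ball and $0$ elsewhere gives $\beta(1/p_\sigma)\le\alpha+\sigma$. Section 5 shows that other weights can be exponentially better.

To discuss optimality, fix $\mu$ and $Q$. A *world* consists of a target conditional distribution and a measurable randomized rule that turns $P\sim\mu$ into a source domain with marginal $P$ and an $\epsilon$-accurate predictor. The $n$ sources are independent runs of this rule. A *learner* knows $\mu$ and $Q$, sees the predictors and the full distributions $P^i_{XY}$, and outputs a randomized classifier. The learners in our upper bounds see only the predictors.

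Let $R_n^{\rm anc}$ be the minimax expected target misclassification probability over worlds in which Assumption 2 holds almost surely. Let $R_n(\rho)$ be the same quantity over worlds with $\mathbb E\hat\rho\le\rho$.

For $u\in[0,1]$, put $N_u=nu^{n-1}$ and $a_u=u^n+(1-u)N_u$, with $0^0=1$. Define

$$B_n=\inf_{w\in\mathcal W}\Big\{\alpha\,\mathbb Ew+\int\max_{u\in[0,1]}\big(a_u-c_{w,N_u}(x)\big)\,dQ(x)\Big\}.\tag{4}$$

**Theorem 3** *Let $Q$ be non-atomic. For every $\mu$ and every $n\ge1$:*

*(a) The supremum of $\mathbb E\,Q(A^c)$ over worlds equals $B_n$, and $R^{\rm anc}_n=\kappa B_n$.*

*(b) In every world satisfying Assumption 2, $\mathbb E\Delta(g_{\rm top})\le2\mathfrak R_m+MB_n$. For each $\zeta>0$, there are such a world and a finite $\mathcal H$ for which, under the $0$–$1$ loss, $\mathbb E\Delta(g_{\rm top})\ge B_n-\zeta$ for all $m$.*

*(c) For all $N\ge1$, we have $\beta(n)\le B_n\le\beta(N)+(1-1/N)^n$.*

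Thus $MB_n$ is the smallest expected bias that is valid for all hypothesis spaces of finite Natarajan dimension. We now drop Assumption 2.

**Theorem 4** *Let $Q$ be non-atomic and $\rho\ge0$, and put $\Lambda(t)=\inf_{0\le N\le t}\{\kappa\beta(N)+N\rho\}$. For every $\mu$, every $n\ge1$ and all $\theta,\gamma\in(0,1)$,*

$$\Lambda(n)\le R_n(\rho)\le\frac1{1-\theta}\,\Lambda\Big(\frac{\theta^2n}{2\log(1/\gamma)}\Big)+\gamma .$$

*In particular,*

$$\lim_{n\to\infty}R_n(\rho)=\inf_{N\ge0}\{\kappa\beta(N)+N\rho\}.$$

Since $\beta(N)+2N\rho\le2(\kappa\beta(N)+N\rho)$, Theorem 1 shows that plurality voting attains this limit within a factor two, without knowing $\mu$, $\epsilon$ or $\rho$.

**Corollary 1** *If $Q$ is non-atomic, then*

$$\lim_{\epsilon\downarrow0}\lim_{n\to\infty}R_n^{\rm anc}=\kappa\,Q\{x:r_P(x)=0\text{ for $\mu$-almost every }P\}.$$

So sufficiently many accurate sources give vanishing error if and only if the set on the right is $Q$-null. The last result treats a random target, as in [6].

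**Corollary 2** *Suppose that the source–predictor pairs are i.i.d., and that the target is an independent draw from the law of the source domains. Let $\bar P=\mathbb E_\mu P$, and suppose that $P\ll\bar P$ almost surely and $S=\mathbb E_\mu\int(dP/d\bar P)^2d\bar P<\infty$. Then, with $\rho=\mathbb E\hat\rho$,*

$$\mathbb E\,P^t_X(A^c)\le\alpha+\frac S{2(n+1)},\qquad \mathbb E\,e(g_{\rm vote})\le\alpha+\frac S{2(n+1)}+2\sqrt{S\rho}.$$

**Summary of Theoretical Analysis:** The value of multiple sources is measured by how well they jointly cover the target. Theorems 1 and 2 turn this coverage into a learning bound. Theorems 3 and 4 show that no learner can do better in the worst case, even with unlimited source data. Confident errors limit the useful scale $N$ in Eq. (3), because each unit of $N$ costs $\rho$.

## 5 Examples and Comparisons

**No Close Source:** Split $[0,1]$ into $k$ pairs of equal intervals. A random marginal is uniform on the union of one uniformly chosen interval from each pair, and $Q$ is any such marginal. The distance from a source to $Q$ is distributed as $\mathrm{Bin}(k,1/2)/k$.

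The bias in Eq. (1) is below $M$ only if $\sigma<1/4$, and then $p\le e^{-k/8}$ by Hoeffding's inequality. So Eq. (1) is vacuous unless $n>e^{k/8}/2$. The target is also far from every source mixture: with probability at least $1-ne^{-k/8}$, all mixtures give mass at most $3/4$ to the support of $Q$.

In contrast, $w=2$ gives $\beta(2)\le2\alpha$, so $B_n\le2\alpha+2^{-n}$ for every $k$.

**The Logarithm Is Necessary:** Let $Q$ be non-atomic and $\alpha<1$. Suppose that a source marginal equals $Q$ with probability $p\le1/2$ and is singular to $Q$ otherwise. By Eq. (7) below, the integrand in Eq. (4) is $\max\{1-pw(Q),(1-p)^n\}$. Hence

$$B_n=\alpha+(1-\alpha)(1-p)^n.$$

Although $\beta(1/p)\le\alpha$, reaching bias $O(\gamma)$ for small $\gamma\ge\alpha$ takes $\Omega(p^{-1}\log(1/\gamma))$ sources.

**Comparison with the Divergence Bound:** Suppose that anchors are correct, and let $q=Q(A^c)$. The bias of [16] for the anchor sample is $M\sqrt{\frac12\log\frac1{1-q}}\ge M\sqrt{q/2}$. The proof of Theorem 2 gives $Mq$, which is never larger by Pinsker's inequality. Theorems 1 and 3 then determine how large $q$ can be, a question that [16] does not address.

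## 6 Conclusion and Future Work

We have replaced the closeness requirement of the confident-anchor bound by a covering program, allowed wrong confident labels, and proved matching lower bounds for every meta distribution. Two questions remain. For $\rho>0$, we know the minimax error exactly only in the limit of many sources. Also, our lower bounds range over all finite hypothesis spaces and let source labels differ from target labels, as the setting of [6] permits. A fixed small class containing the target labeling, or exact covariate shift, may allow smaller error.

# A Supplementary Material

Let $C(x)$ be the number of votes at $x$, and let $C^-(x,y)$ be the number of votes for labels other than $y$. Then

$$\int C^-\,dP^t_{XY}=n\hat\rho,\qquad C(x)\le2C^-(x,y)\ \text{ whenever }g_{\rm vote}(x)\ne y.\tag{5}$$

We use two standard tools.

*Chernoff bounds.* Let $\bar Z$ be the average of $n$ i.i.d. variables in $[0,B]$ with mean in $[z_-,z_+]$, and let $t\in(0,1]$. Then $\Pr[\bar Z>(1+t)z_+]\le e^{-t^2nz_+/(3B)}$ and $\Pr[\bar Z<(1-t)z_-]\le e^{-t^2nz_-/(2B)}$.

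*Minimax theorem* [9]. Let $F(w,\varphi)$ be real-valued and convex in $w$ on a convex set. Let it be concave and continuous in $\varphi$ on a compact convex subset of a Hausdorff topological vector space. Then $\inf_w\max_\varphi F=\max_\varphi\inf_wF$.

## A.1 Proof for Theorem 1

**Step 1.** We first bound the weights. Choose $w$ whose objective value $J$ in Eq. (3) is at most $\beta(N)+\gamma/5$. Adding a small constant to a slightly better choice, we may assume $W=\mathbb Ew>0$. Put

$$w'=\min\{w,NW/\theta\},\qquad c=c_{w,N},\qquad c'=c_{w',N}.$$

By Markov's inequality, $\mu(w'\ne w)\le\theta/N$, so $c'\ge c-\theta$. By the Chernoff bound, $\frac1n\sum_iw'(P_i)\le(1+\theta)W$ except with probability $e^{-\theta^3n/(3N)}\le\delta/2$.

**Step 2.** Define

$$\hat c(x)=\frac1n\sum_i\min\{w'(P_i)r_{P_i}(x),N\},\qquad D=\{x:\hat c(x)<\min\{c'(x),1\}-\theta\}.$$

Fix $x$ and let $z=\min\{c'(x),1\}$. If $z\le\theta$, then $x\notin D$. Otherwise, the Chernoff bound with $t=\theta/z$ gives

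$$\Pr[x\in D]\le e^{-\theta^2n/(2N)}\le(\gamma\delta/2)^{3/(2\theta)}\le\gamma\delta/4.$$

By Fubini's theorem and Markov's inequality, $Q(D)\le\gamma/2$ except with probability $\delta/2$. From now on, assume the good events of Steps 1 and 2. They depend only on the marginals.

**Step 3.** For $x\notin D$, we have $\hat c(x)\ge1-2\theta-(1-c(x))_+$. Bound the $i$-th term of $\hat c$ by $w'(P_i)r_{P_i}$ on $V_i$, and by $N$ elsewhere. This gives, for $x\notin D$,

$$1-2\theta\le(1-c(x))_++\frac1n\sum_iw'(P_i)r_{P_i}(x)\mathbf 1_{V_i}(x)+\frac{N}{n}C(x).$$

By Eq. (2), $\int_{V_i}r_{P_i}dQ\le P_i(V_i)<\alpha$. For a measurable $E\subset\mathcal X\times\mathcal Y$, integrating over $E\setminus(D\times\mathcal Y)$ therefore yields

$$P^t_{XY}(E)\le\frac\gamma2+\frac1{1-2\theta}\Big[(1+\theta)J+\frac Nn\int_EC\,dP^t_{XY}\Big].$$

**Step 4.** For $E=A^c\times\mathcal Y$, the integral is zero. For $E=\{g_{\rm vote}(x)\ne y\}$, it is at most $2n\hat\rho$ by Eq. (5). Since $\frac{1+\theta}{1-2\theta}\le1+6\theta\le\frac52$, both claims follow. ∎

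## A.2 Proof for Theorem 2

**Step 1.** Condition on the sources and predictors. Attach to $T$ its hidden labels $y^j$, and let $\mathcal L_T$ be the empirical risk on this fully labeled sample.

Fix $\boldsymbol h$. Put $z_j=\ell(\boldsymbol h(x^j),\Phi(g(x^j)))$ if $x^j\in A$, and $z_j=\widehat{\mathcal L}_g(\boldsymbol h)$ otherwise. The $z_j$ lie in $[0,M]$ and have average $\widehat{\mathcal L}_g(\boldsymbol h)$. Also, $z_j$ equals the true loss whenever $g(x^j)=y^j$. Hence

$$\Delta(g)\le\sup_{\boldsymbol h}|\mathcal L_t(\boldsymbol h)-\mathcal L_T(\boldsymbol h)|+\frac Mm\sum_j\mathbf 1\{g(x^j)\ne y^j\}.\tag{6}$$

**Step 2.** By symmetrization, the first term has mean at most $2\mathfrak R_m$. The second has mean $Me(g)$. By McDiarmid's inequality, each exceeds its mean by more than $M\sqrt{\log(1/\delta)/(2m)}$ with probability at most $\delta$. So $\Delta(g)\le\Gamma_m+Me(g)$ with probability at least $1-2\delta$.

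**Step 3.** Under Assumption 2, $e(g_{\rm top})=Q(A^c)$. Parts (a) and (b) now follow from Theorem 1. For (c), with probability $1-(1-p_\sigma)^n$ some $P_i$ is within $\sigma$ of $Q$. In that case $Q(A^c)\le Q(V_i)\le\alpha+\sigma$. ∎

## A.3 Lemmas for Theorems 3 and 4

The map $v\mapsto a_u-N_uv$ is the tangent to the convex function $(1-v)^n$ at $v=1-u$. Thus

$$(1-v)^n=\max_{u\in[0,1]}(a_u-N_uv),\qquad v\in[0,1].\tag{7}$$

**Lemma 1** *For any $Q$ and any world, let $v(x)=\Pr[x\notin V_1]$. Then $\int(1-Nv)_+dQ\le\beta(N)$, and $\mathbb E\,Q(A^c)=\int(1-v)^ndQ\le B_n$.*

*Proof.* For $w\in\mathcal W$, put $t_w(x)=\mathbb E[w(P_1)r_{P_1}(x)\mathbf 1_{V_1}(x)]$. Eq. (2) gives $\int t_w\,dQ\le\alpha\mathbb Ew$. For every $N$, we have $c_{w,N}\le t_w+Nv$. Using Eq. (7) for the second inequality,

$$(1-Nv)_+\le t_w+(1-c_{w,N})_+,\qquad (1-v)^n\le t_w+\max_u(a_u-c_{w,N_u}).$$

Integrate and take the infimum over $w$. Finally, independence gives $\Pr[x\notin A]=(1-v(x))^n$. ∎

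The next lemma turns a dual solution into sets on which the sources abstain.

**Lemma 2** *Let $Q$ be non-atomic, and let $L_1,\dots,L_J\ge0$. Let $\varphi_1,\dots,\varphi_J\ge0$ be measurable functions with sum $1$, and define*

$$\Psi_P(\varphi)=\sup_{z\ge0}\Big\{\sum_j\int\varphi_j\min\{zr_P,L_j\}\,dQ-\alpha z\Big\}.$$

*(a) We have $\sup_{w\in\mathcal W}\{\sum_j\int\varphi_jc_{w,L_j}dQ-\alpha\mathbb Ew\}=\mathbb E\Psi_P(\varphi)$.*

*(b) Let $\zeta>0$. There are a measurable partition $E_1,\dots,E_J$ with $Q(E_j)=\int\varphi_jdQ$, a finite partition $\Pi$ refining it, and a measurable map $P\mapsto V_P$ into unions of cells of $\Pi$, such that*

$$P(V_P)<\alpha\ \text{ for all }P,\qquad \mathbb E\sum_jL_jQ(E_j\setminus V_P)\le\mathbb E\Psi_P(\varphi)+\zeta .$$

*Proof.* **Step 1.** Put $L_*=\max_jL_j$. The expression defining $\Psi_P$ is continuous in $z$, vanishes at $0$, and is negative for $z>L_*/\alpha$. So the supremum may be taken over the rationals in $[0,L_*/\alpha]$. In particular, $\Psi_P$ is measurable in $P$ and lies in $[0,L_*]$.

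Fubini's theorem gives "$\le$" in (a). For "$\ge$", enumerate these rationals and let $w(P)$ be the first one that comes within a given tolerance of the supremum.

**Step 2.** We replace $\varphi$ by indicators. Take increasing finite partitions $\Pi_k$ that generate the $\sigma$-field. By non-atomicity, split each cell $I\in\Pi_k$ into pieces of masses $\int_I\varphi_jdQ$. Let $E^k_j$ be the union of the $j$-th pieces. For $q\in L^1(Q)$, martingale convergence gives

$$\Big|\int(\mathbf 1_{E_j^k}-\varphi_j)\,q\,dQ\Big|\le\big\|q-\mathbb E_Q[q\mid\Pi_k]\big\|_{L^1(Q)}\to0 .$$

Fix $P$. The functions $z\mapsto\sum_j\int_{E^k_j}\min\{zr_P,L_j\}dQ$ thus converge pointwise to the corresponding function for $\varphi$. They are $1$-Lipschitz because $\int r_PdQ\le1$, so they converge uniformly on $[0,L_*/\alpha]$. Hence $\Psi_P(\mathbf 1_{E^k})\to\Psi_P(\varphi)$. By bounded convergence, we can fix $E=E^k$ with $\mathbb E\Psi_P(\mathbf 1_E)\le\mathbb E\Psi_P(\varphi)+\zeta/2$.

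**Step 3.** Let $L(x)=L_j$ on $E_j$, and let $d\nu=L\,dQ$. We claim that for each $P$,

$$D_P:=\inf\{\nu(V^c):P(V)<\alpha\}\le\Psi_P(\mathbf 1_E).$$

Write $r=r_P$. It suffices to find $V$ with $\int_Vr\,dQ\le\alpha$ and $\nu(V^c)\le\Psi_P(\mathbf 1_E)$. Indeed, we may delete from $V$ a $Q$-null set carrying the singular part of $P$. If then $P(V)=\alpha$, we also delete a subset of $V\cap\{r>0\}$ of arbitrarily small positive $Q$-measure.

If $\int_{\{L>0\}}r\,dQ\le\alpha$, take $V=\{L>0\}$. Otherwise, consider $z\mapsto\int_{\{L>zr\}}r\,dQ$. This function is nonincreasing and right-continuous, exceeds $\alpha$ at $0$, and tends to $0$. So some $z>0$ satisfies

$$\int_{\{L>zr\}}r\,dQ\le\alpha\le\int_{\{L\ge zr\}}r\,dQ .$$

By non-atomicity, choose $V$ with $\{L>zr\}\subset V\subset\{L\ge zr\}$ and $\int_Vr\,dQ=\alpha$. Then

$$\nu(V^c)=\int\min\{zr,L\}\,dQ-\alpha z\le\Psi_P(\mathbf 1_E),$$

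which proves the claim.

**Step 4.** Let $\Pi'_l$ be the common refinement of $\Pi_l$ and $E$. Let $D_P^l$ be the minimum of $\nu(V^c)$ over unions $V$ of cells of $\Pi'_l$ with $P(V)<\alpha$. The empty set qualifies and there are finitely many candidates, so $D^l_P$ is measurable in $P$ and at most $L_*$.

Every measurable set can be approximated in $(P+\nu)$-measure by such unions as $l\to\infty$. Since the constraint is strict, $D_P^l\downarrow D_P$. By bounded convergence, some $l$ has $\mathbb ED^l_P\le\mathbb ED_P+\zeta/2$. Take $\Pi=\Pi'_l$, and let $V_P$ be the first minimizer in a fixed order. ∎

**Lemma 3** *Let $\Pi$ be a finite partition, and let $P\mapsto V_P$ be a measurable map into unions of cells with $P(V_P)<\alpha$. Let $U$ be a union of cells, and let $\pi\in[0,1]$. Mark each source independently with probability $\pi$. Call a cell $I$ revealed if, for some $i$, we have $I\not\subset V_{P_i}$ and either $i$ is unmarked or $I\not\subset U$. Let $G$ be the union of the unrevealed cells.*

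*There is a finite family of worlds, with target labels constant on cells, in which $V_i=V_{P_i}$ and $\mathbb E\hat\rho=\pi\kappa\,\mathbb E\,Q(U\setminus V_P)$. Every learner has expected error at least $\kappa\,\mathbb E\,Q(G)$ in one of them. If $\pi=0$, all of them satisfy Assumption 2.*

*Proof.* **Step 1.** For each $f:\mathcal X\to[K]$ that is constant on cells, we define a world with target labeling $f$. A source draws $P$, its mark, and an independent uniform label $Z$. Put $f'=f$, except that $f'=Z$ on $U$ if the source is marked.

Outside $V_P$, the source label is $f'(x)$ and the predictor is $\Phi(f'(x))$. On $V_P$, the source label is $1$ and the predictor is $(\frac{1+\tau'}2,\frac{1-\tau'}2,0,\dots,0)$, where

$$\tau'=\max\Big\{0,\ \tau-\tfrac12\big(\epsilon-(1-\tau)P(V_P)\big)\Big\}<\tau .$$

The $\ell_1$ error is $(1-\tau')P(V_P)<\epsilon$, and the predictor votes exactly outside $V_P$. A vote at $x$ is wrong exactly when the source is marked, $x\in U$ and $Z\ne f(x)$. This gives the formula for $\mathbb E\hat\rho$ and the last assertion.

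**Step 2.** Draw $f$ uniformly, and condition on all marginals, marks and labels $Z$. Then $G$ is fixed, and the learner's input depends on $f$ only through the revealed cells. On $G$, the target label is therefore uniform and independent of the prediction. The average error is at least $\kappa\,\mathbb E\,Q(G)$, so some $f$ gives at least this error. ∎

## A.4 Proof for Theorem 3

**Step 1.** Lemma 1 gives $\mathbb E\,Q(A^c)\le B_n$. Under Assumption 2, predicting $g_{\rm top}$ on $A$ and a uniform label elsewhere has expected error at most $\kappa B_n$. Taking expectations in Eq. (6) gives the upper bound in (b).

**Step 2.** Fix $\zeta>0$. We have $|c_{w,N}-c_{w,N'}|\le|N-N'|$, and $a_u,N_u$ are continuous in $u$. So there is a finite grid $u_1,\dots,u_J$ on which the maximum in Eq. (4) is attained within $\zeta$, for all $w$ and $x$. Put $L_j=N_{u_j}$ and

$$F(w,\varphi)=\alpha\mathbb Ew+\sum_j\int\varphi_j\,(a_{u_j}-c_{w,L_j})\,dQ .$$

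Here $\varphi$ ranges over $\{\varphi\in L^\infty(Q)^J:\varphi_j\ge0,\ \sum_j\varphi_j=1\}$, which is convex and weak-star compact. The function $F$ is convex in $w$, and it is affine and weak-star continuous in $\varphi$. Also, $\inf_w\max_\varphi F\ge B_n-\zeta$. By the minimax theorem and Lemma 2(a), some $\varphi$ satisfies

$$\sum_ja_{u_j}\int\varphi_j\,dQ-\mathbb E\Psi_P(\varphi)\ge B_n-\zeta .$$

**Step 3.** Apply Lemma 2(b), and let $v(x)=\mu\{P:x\notin V_P\}$. By Eq. (7),

$$\int(1-v)^ndQ\ge\sum_j\int_{E_j}(a_{u_j}-L_jv)\,dQ\ge B_n-2\zeta .$$

Now apply Lemma 3 with $\pi=0$. Then $G=A^c$, so $\mathbb E\,Q(A^c)\ge B_n-2\zeta$ and $R^{\rm anc}_n\ge\kappa(B_n-2\zeta)$. Letting $\zeta\to0$ proves (a).

**Step 4.** In any of these worlds, let $\mathcal H$ consist of all classifiers that are constant on the cells of $\Pi$. Since $A$ is a union of cells, some $\boldsymbol h\in\mathcal H$ is correct everywhere on $A$ and wrong everywhere else. It has $\widehat{\mathcal L}_{g_{\rm top}}(\boldsymbol h)=0$ and $\mathcal L_t(\boldsymbol h)=Q(A^c)$. As $\zeta$ is arbitrary, this completes (b).

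**Step 5.** For $n=1$, Eqs. (3) and (4) give $B_1=\beta(1)$. For $n\ge2$, restricting Eq. (4) to $u\in\{0,1\}$ gives $B_n\ge\beta(n)$. Convexity on $[0,1/N]$ and monotonicity on $[1/N,1]$ give

$$(1-v)^n\le(1-Nv)_++(1-1/N)^n.$$

Part (a) and Lemma 1 now give the upper bound in (c). ∎

## A.5 Proof for Theorem 4

**Step 1.** Fix $N>0$ and put $L=N/(1-\theta)$. At $x$, with probability $\min\{1,LC(x)/n\}$, predict a uniformly chosen vote. Otherwise predict a uniform label. The error probability at $(x,y)$ is at most

$$\kappa\,(1-LC(x)/n)_++LC^-(x,y)/n .$$

By Eq. (5), the second term contributes at most $L\rho$ in expectation.

**Step 2.** We have $C(x)\sim\mathrm{Bin}(n,v(x))$. Define

$$b_L(v)=\mathbb E\big(1-L\,\mathrm{Bin}(n,v)/n\big)_+.$$

This is the Bernstein polynomial of a convex nonincreasing function, so it is convex and nonincreasing. Also, $b_L(0)=1$. If $N\ge1$, convexity and the Chernoff bound give

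$$b_L(v)\le(1-Nv)_++b_L(1/N)\le(1-Nv)_++e^{-\theta^2n/(2N)} .$$

If $N<1$, convexity gives $b_L(v)\le1-v+v(1-L)_+\le1-Nv$. In both cases, Lemma 1 yields

$$R_n(\rho)\le\kappa\beta(N)+\frac{N\rho}{1-\theta}+e^{-\theta^2n/(2N)} .$$

Minimizing over $0<N\le\theta^2n/(2\log(1/\gamma))$ gives the upper bound. The endpoint $N=0$ corresponds to random guessing.

**Step 3.** For the lower bound, take $(w,N)\in\mathcal W\times[0,n]$ and $\varphi\in L^\infty(Q)$ with $0\le\varphi\le1$. Put

$$F((w,N),\varphi)=\kappa\Big[\alpha\mathbb Ew+\int\varphi\,(1-c_{w,N})\,dQ\Big]+N\rho .$$

A minimum of linear functions is concave, so $F$ is jointly convex in $(w,N)$. By the minimax theorem, some $\varphi$ has $\inf_{w,N}F=\Lambda(n)$.

Apply Lemma 2 to $(\varphi,1-\varphi)$ with $(L_1,L_2)=(1,0)$, and let $\psi=\mathbb E\Psi_P(\varphi,1-\varphi)$. Since $c_{Nw,N}=Nc_{w,1}$, part (a) gives $\inf_wF=\kappa(\int\varphi\,dQ-N\psi)+N\rho$ for $N>0$. The same identity is immediate for $N=0$. Hence

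$$\Lambda(n)=\kappa\int\varphi\,dQ-n(\kappa\psi-\rho)_+ .$$

**Step 4.** Lemma 2(b) gives $U=E_1$ and sets $V_P$ with $Q(U)=\int\varphi\,dQ$ and $D:=\mathbb E\,Q(U\setminus V_P)\le\psi+\zeta$. Apply Lemma 3 with $\pi=\min\{1,\rho/(\kappa D)\}$, or with $\pi=1$ if $D=0$. The resulting worlds have $\mathbb E\hat\rho=\pi\kappa D\le\rho$.

Inside $U$, each source reveals expected mass $(1-\pi)D$. A union bound gives $\mathbb E\,Q(G)\ge Q(U)-n(1-\pi)D$. Since $\kappa(1-\pi)D=(\kappa D-\rho)_+$, we obtain

$$R_n(\rho)\ge\kappa Q(U)-n(\kappa D-\rho)_+\ge\Lambda(n)-n\zeta .$$

Letting $\zeta\to0$ proves the lower bound. For the limit, let $n\to\infty$ in the two bounds, and then let $\theta,\gamma\to0$. ∎

## A.6 Proof for Corollary 1

By Theorem 3, $R_n^{\rm anc}\to\kappa\inf_N\beta(N)$. Let $X_0$ be the set in the statement. Every $c_{w,N}$ vanishes on $X_0$, so $\beta(N)\ge Q(X_0)$. Conversely, taking $w=N=\alpha^{-1/2}$ gives

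$$\inf_N\beta(N)\le\sqrt\alpha+\int\big(1-\alpha^{-1/2}\,\mathbb E_\mu\min\{r_P,1\}\big)_+dQ .$$

By bounded convergence, the right side tends to $Q(X_0)$ as $\alpha\to0$. ∎

## A.7 Proof for Corollary 2

**Step 1.** The quantities $P^t_X(A^c)$, $e(g_{\rm vote})$ and $\hat\rho$ are linear in $P^t_{XY}$. By independence, we may replace the target by its mean, whose marginal is $Q=\bar P$. Then $\mathbb E_\mu r_P=1$ almost everywhere. Taking $w=1$ and using $(r-N)_+\le r^2/(4N)$ gives $\beta(N)\le\alpha+S/(4N)$.

**Step 2.** Let $b$ be a convex nonincreasing polynomial on $[0,1]$ with $b(0)=1$ and $b(1)=0$. Taylor's formula at $1$ gives

$$b(v)=\int(1-v/t)_+\,d\lambda(t),\qquad d\lambda(t)=t\,b''(t)\,dt-b'(1)\,\delta_1(dt).$$

Setting $v=0$ shows that $\lambda$ is a probability measure on $(0,1]$. Integrating in $v$ shows that $\int t\,d\lambda=2\int_0^1b$. By Lemma 1 and Step 1,

$$\int b(v(x))\,dQ\le\int\beta(1/t)\,d\lambda(t)\le\alpha+\frac S2\int_0^1b .$$

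Taking $b(v)=(1-v)^n$ proves the first inequality.

**Step 3.** Let $L\ge1$. By Eq. (5), $\mathbf 1\{g_{\rm vote}(x)\ne y\}\le(1-LC/n)_++2LC^-/n$. The polynomial $b_L$ from Section A.5 meets the conditions of Step 2, and

$$\int_0^1b_L=\frac1{n+1}\sum_{k=0}^n(1-Lk/n)_+\le\frac1{n+1}+\frac1{2L}.$$

Therefore

$$\mathbb E\,e(g_{\rm vote})\le\alpha+\frac S{2(n+1)}+\frac S{4L}+2L\rho .$$

If $0<\rho\le S/4$, take $L=\frac12\sqrt{S/\rho}$. If $\rho=0$, let $L\to\infty$. If $\rho>S/4$, the claim is trivial because $2\sqrt{S\rho}>S\ge1$. ∎
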